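# Sensor selection for nonlinear models with additive and grid-independent performance guarantees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sensor selection; Fisher information matrix; Approximation algorithms; Analytic measurement models

## Abstract

We consider selecting the fewest sensors such that the log-determinant of the regularized $N\times N$ Fisher information matrix (FIM) reaches a threshold at each of $D$ grid points. Cui, Liu, Leus and Wang bounded the size $K$ of a greedy selection by $\tilde\alpha K_{\rm opt}+N^*$, where $\tilde\alpha$ and $N^*$ depend on the data and are known only after the run. Using different algorithms, we prove three a priori guarantees. For every feasible instance we obtain $K\le K_{\rm opt}+175DN$, and the order $DN$ is optimal unless P = NP. If the FIM is real analytic in the sensor description and the unknown parameter on a compact set, we obtain $K\le K_{\rm opt}+C$. If such a FIM is divided by a fixed power of the sensor–target distance, we obtain $K\le C'K_{\rm opt}$, however close the sensors are to the grid. The constants $C$ and $C'$ depend only on the model and are not explicit in general. The algorithms are deterministic and meet every threshold without relaxation. They take polynomial time on rational inputs, the last one for each fixed model.

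## 1. Introduction

A wireless sensor network should reach its required estimation accuracy with as few sensors as possible. When the measurements are nonlinear, the information supplied by a sensor depends on the unknown parameter, so accuracy is enforced on a grid of parameter values. A useful guarantee should be available in advance and should survive refinement of this grid.

### 1.1. Related prior works

Chepuri and Leus [2] treated the problem by convex relaxation and heuristic rounding. Cui et al. [1] wrote it as a submodular cover problem and refined Wolsey's analysis [3] to suppress the effect of the regularizer. Their factor still depends on the last greedy gains, which can be arbitrarily small.

For $N=1$ the problem is a covering integer program. The factors $O(\log D)$ [4] and $\ln D+\ln\ln D+O(1)$ [5] are achievable, and $(1-\delta)\ln D$ is NP-hard for every $\delta>0$ [6]. A factor independent of the grid therefore requires an assumption on the model.

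Algorithms for D-optimal design [7,8] treat one determinant under a fixed budget and lose a factor in its value. Sum-up rounding [9] gives an asymptotically vanishing loss for regular kernels as the sensor mesh is refined. For planar triangulation by pairs of sensors, the algorithms in [10,11] approximate the number of sensors but relax the accuracy requirement. We are not aware of earlier constant bounds, additive or multiplicative, for exact thresholds under the models considered here.

### 1.2. Contributions

1. For every feasible instance of the problem in [1], we replace the factor $\tilde\alpha$ by one, with an additive term $O(DN)$. The classical Carathéodory argument gives $O(DN^2)$. The new order is optimal unless P = NP.
2. For each analytic model on a compact set, we reduce the additive term to a constant. It is independent of the grid, the candidates, their gains, the thresholds and the regularizer.
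3. For each such model with power-law attenuation, we obtain a constant factor with the same independence. This covers the terrestrial localization model of [1] for any layout in which no sensor lies on a grid point.

Section 2 states the problem and Section 3 gives a greedy algorithm. Section 4 contains the guarantees, Section 5 applies them, and Section 6 concludes. Longer proofs are in the appendices.

*Notations:* The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The positive semidefinite (PSD) order is $\preceq$, and $\mathbf 1$ is the all-one vector. We write $w(\mathcal S)=\sum_{m\in\mathcal S}w_m$.

## 2. Problem analysis and statement

### 2.1. Nonlinear measurement model

The sensors $\mathcal M=\{1,\dots,M\}$ take independent measurements of $\boldsymbol\theta\in\mathcal U_0\subset\mathbb R^N$, with FIMs $\mathbf F_m(\boldsymbol\theta)\succeq0$. For grid points $\boldsymbol\theta_1,\dots,\boldsymbol\theta_D\in\mathcal U_0$, put $\mathbf F_{m,d}=\mathbf F_m(\boldsymbol\theta_d)$ and $\mathbf F_d(\mathcal S)=\sum_{m\in\mathcal S}\mathbf F_{m,d}$.

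Our first guarantee needs nothing further. For the others, a *kernel* is a symmetric matrix function $\mathbf G(\mathbf a,\boldsymbol\theta)$ that is PSD on a compact set $\mathcal A\times\mathcal U_0\subset\mathbb R^q\times\mathbb R^N$ and real analytic in a neighborhood of that set. Its rank may vary. Sensor $m$ has a description $\mathbf a_m\in\mathcal A$ and an arbitrary gain $\mu_m>0$. We use one of two assumptions.

**AS1** $\mathbf F_m(\boldsymbol\theta)=\mu_m\mathbf G(\mathbf a_m,\boldsymbol\theta)$.

**AS2** $\mathbf F_m(\boldsymbol\theta)=\mu_m\mathbf G(\mathbf a_m,\boldsymbol\theta)/\|\boldsymbol\theta-\mathbf p_m\|^{\zeta}$, where $\zeta\ge0$ and the known positions $\mathbf p_m\in\mathbb R^N$ are not grid points.

The *model* consists of the kernel, its domain and, under AS2, the exponent $\zeta$.

### 2.2. Problem statement

For $\varepsilon>0$, define

$$\mathbf X_d(\mathbf w)=\varepsilon\mathbf I+\sum_mw_m\mathbf F_{m,d},\qquad \mathcal W=\{\mathbf w\in[0,1]^M:\ \ln\det\mathbf X_d(\mathbf w)\ge\gamma_d\ \ \forall d\}.$$

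The problem of [1] is equivalent to

$$\mathbf P_1:\qquad K_{\rm opt}=\min\{\mathbf 1^T\mathbf w:\ \mathbf w\in\mathcal W\cap\{0,1\}^M\}.$$

We assume feasibility, that is, $\mathbf 1\in\mathcal W$. All size bounds hold for real data. Running times refer to rational $\mathbf F_{m,d}$, $\varepsilon$ and $e^{\gamma_d}$ and, under AS2, rational positions and grid points.

## 3. Greedy sensor selection by successive fixing

Suppose some entries of $\mathbf w$ are fixed to zero or one, and those in $\mathcal R$ are free. Let $V$ be the minimum of $\mathbf 1^T\mathbf w$ over the points of $\mathcal W$ consistent with these decisions, with $V=\infty$ if there is none. The following rule is a form of the diving heuristic of integer programming.

**Algorithm 1: greedy fixing.**

1. Set $\mathcal R=\mathcal M$.
2. For each $m\in\mathcal R$ and $b\in\{0,1\}$, compute within $1/(4M)$ the value of $V$ after the additional decision $w_m=b$.
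3. Make the decision with the smallest computed value and remove $m$ from $\mathcal R$.
4. Repeat steps 2–3 until $\mathcal R=\emptyset$. Output the sensors fixed to one.

Finiteness of $V$ is tested exactly by setting all free entries to one. If $V$ is finite, consider the vectors $\mathbf v\in[0,3]^{\mathcal R}$ for which $\min(\mathbf v,\mathbf 1)$ is a feasible completion. They form a convex set that contains $[1,3]^{\mathcal R}$ and has an exact membership test. Linear functions can be approximately minimized over such a set in polynomial time [12, Section 4.3]. Hence Algorithm 1 takes polynomial time, and its output is feasible.

**Lemma 1.** *Some decision increases $V$ by at most $1$. Suppose also that $\mathbf z,\mathbf y\in\mathbb R^{\mathcal R}$ satisfy $\|\mathbf z\|_\infty=1$, $\mathbf y\ge0$ and*

$$\pm\sum_mz_m\mathbf F_{m,d}\preceq\sum_my_m\mathbf F_{m,d}\qquad\forall d.$$

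*Then some decision increases $V$ by at most $2\|\mathbf y\|_1$.*

**Proof.** Let $\mathbf w$ attain $V$. Raising a free entry to one proves the first claim. For the second, we may assume $\|\mathbf y\|_1<1/2$ and, after a sign change, $\mathbf 1^T\mathbf z\le0$. Moving along $\mathbf z+\mathbf y$ adds a PSD matrix to every $\mathbf X_d$, and this direction has an entry of modulus above $1/2$. So the first $t\ge0$ at which a free entry of $\mathbf w+t(\mathbf z+\mathbf y)$ is binary satisfies $t\le2$. That point is feasible and costs at most $V+2\|\mathbf y\|_1$. □

If $|\mathcal R|>DN(N+1)/2$, linear dependence allows $\mathbf y=\mathbf 0$. Thus Algorithm 1 always attains the Carathéodory bound $K\le K_{\rm opt}+DN(N+1)/2$.

## 4. Theoretical performance analysis

### 4.1. State-of-the-art optimality guarantees

The `Avg.-Trunc.` algorithm of [1] greedily increases $\sum_d\min\{\ln\det\mathbf X_d,\gamma_d\}$. Let $\beta_k$ be its $k$th gain, and let $N^*$ be the first step at which all $\mathbf F_d(\mathcal S)$ are nonsingular.

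**Theorem 1** ([1, Theorem 2]). *If $N^*<K$, then `Avg.-Trunc.` satisfies*

$$K\le\tilde\alpha K_{\rm opt}+N^*,\qquad \tilde\alpha=1+\ln(\beta_{N^*+1}/\beta_K).$$

Two other data-dependent choices of $\tilde\alpha$ are given in [1].

No analysis of that algorithm can give factor one with an additive term depending only on $D$, $N$ and the model. Take $N=1$, the grid $\{0,1\}$ and

$$G(\mathbf a,\theta)=(1-\theta)a_1+\theta a_2,\qquad \mathbf a\in[1,9]^2,\ \theta\in[0,1].\tag{1}$$

Use unit gains, $3k$ sensors of type $(3,3)$, $k$ sensors of type $(9,2)$, and $e^{\gamma_d}=\varepsilon+9k$. Then $K_{\rm opt}=3k$. After $j<k$ selections of the second type, that type is again preferred, because

$$(\varepsilon+9j+9)(\varepsilon+2j+2)-(\varepsilon+9j+3)(\varepsilon+2j+3)=5\varepsilon+3j+9>0.$$

So all $k$ are selected, at least $7k/3$ more sensors are needed, and $K\ge\frac{10}9K_{\rm opt}$.

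### 4.2. An additive guarantee for arbitrary models

**Theorem 2.** *A deterministic polynomial-time algorithm finds, for every feasible instance of $\mathbf P_1$, a feasible selection with*

$$K\le K_{\rm opt}+175DN.$$

Put $P=DN$. Let $\hat{\mathbf F}_m$ and $\mathbf X(\mathbf w)$ be the block-diagonal matrices with blocks $\mathbf F_{m,d}$ and $\mathbf X_d(\mathbf w)$. On $[0,1]^M$, define

$$\Phi(\mathbf w)=\sum_mw_m^2\operatorname{tr}\big(\mathbf X(\mathbf w)^{-1}\hat{\mathbf F}_m\big)\in[0,P],\qquad\Psi(\mathbf w)=\mathbf 1^T\mathbf w-16\Phi(\mathbf w).$$

We round iteratively, in the spirit of [13,14], and preserve each determinant only to first order. The second-order loss is repaired at once, and the growth of $\Phi$ pays for the repair up to a summable error.

**Lemma 2.** *If $\mathbf w\in\mathcal W$ has $n>80P$ fractional entries, one can construct $\mathbf w'\in\mathcal W$ with fewer fractional entries and $\Psi(\mathbf w')\le\Psi(\mathbf w)+6144P^2/n^2$.*

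**Proof.** See Appendix A. □

**Proof of Theorem 2.** Solve the relaxation approximately to obtain $\mathbf w\in\mathcal W$ with $\mathbf 1^T\mathbf w\le K_{\rm opt}+1$. Apply Lemma 2 until at most $80P$ entries are fractional. The total increase of $\Psi$ is at most $6144P^2\sum_{n>80P}n^{-2}\le77P$. Finite precision adds at most $1$ (Appendix A). Rounding the remaining entries up gives

$$K\le K_{\rm opt}+2+77P+16P+80P\le K_{\rm opt}+175P.\qquad\square$$

### 4.3. Optimality guarantees independent of the grid

Polynomial approximation of a kernel controls absolute errors. This is insufficient when a FIM is nearly singular, so we need errors measured in the PSD order.

**Lemma 3.** *For every kernel there is an integer $L$ with the following property. Let $\mathbf G_m=\mu_m\mathbf G(\mathbf a_m,\cdot)$ for $m$ in a finite set $\mathcal R$, with arbitrary $\mu_m>0$ and $\mathbf a_m\in\mathcal A$. There is $\mathcal B\subseteq\mathcal R$ with $|\mathcal B|\le L$ such that:*

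*(a) $\mathbf G_m\preceq L\sum_{l\in\mathcal B}\mathbf G_l$ on $\mathcal U_0$ for all $m\in\mathcal R$;*

*(b) if $\ell\ge1$ is an integer and $|\mathcal R|>L\ell^{2N}$, then some $\mathbf z\in\mathbb R^{\mathcal R}$ with $\|\mathbf z\|_\infty=1$ satisfies*

$$\pm\sum_mz_m\mathbf G_m\preceq L|\mathcal R|2^{-\ell}\sum_{l\in\mathcal B}\mathbf G_l\quad\text{on }\mathcal U_0.$$

**Proof.** See Appendix B. □

**Theorem 3.** *Under AS1, Algorithm 1 satisfies*

$$K\le K_{\rm opt}+C,$$

*where $C$ depends only on the model.*

**Proof.** Let $\ell(n)$ be the largest integer $\ell\ge0$ with $L\ell^{2N}<n$. Consider the step with $n$ free sensors. If $\ell(n)\ge1$, Lemma 3(b) lets us apply Lemma 1 with $y_m=Ln2^{-\ell(n)}$ on $\mathcal B$ and $y_m=0$ elsewhere. Inexact evaluation adds at most $1/(2M)$ per step. Initially $V\le K_{\rm opt}$, and finally $V=K$. Hence

$$K-K_{\rm opt}\le\frac12+\sum_{n\ge1}\min\{1,\,2L^2n2^{-\ell(n)}\}.$$

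The series converges because $\ell(n)\ge(n/L)^{1/(2N)}-1$. □

**Remark 1.** Algorithm 1 does not need to know the kernel. The proof of Theorem 3 uses only that the constraints are closed and monotone in the PSD order. The size bound therefore also holds for the A- and E-optimality criteria. It even holds when the constraints are imposed on all of $\mathcal U_0$, although we claim no running time in that case.

Under AS2 the FIM has a singularity at each sensor. The next lemma shows that each grid point sees only a small weight of sensors for which this matters.

**Lemma 4.** *Under AS2 there is $C_0$, depending only on the model, with the following property. Let $\eta>0$, and let $0\le w_m\le\eta$ for $m\in\mathcal R\subseteq\mathcal M$. In polynomial time for a fixed model, one can find $\mathcal T\subseteq\mathcal R$ and sets $\mathcal E_d\subseteq\mathcal R$ such that, for all $d$,*

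$$|\mathcal T|\le C_0\frac{w(\mathcal R)}{\eta},\qquad w(\mathcal E_d)\le3\eta,\qquad\sum_{m\in\mathcal R\setminus\mathcal E_d}w_m\mathbf F_{m,d}\preceq C_0\eta\,\mathbf F_d(\mathcal T).$$

**Proof.** See Appendix C. □

**Theorem 4.** *For each fixed model under AS2, a deterministic polynomial-time algorithm finds a feasible selection with*

$$K\le C'K_{\rm opt},$$

*where $C'$ depends only on the model.*

**Proof.** We combine Lemma 4 with truncated covering inequalities [3,15] and multiplicative reweighting [16]. Assume that the empty selection is infeasible. Fix a positive rational $\eta\le\min\{1/24,e^{-8}/C_0\}$. For a guess $k\ge1$, start from $\mathbf v=\mathbf 1$ and repeat the following round.

Put $\mathbf w=k\mathbf v/\|\mathbf v\|_1$ and $\mathcal S_0=\{m:w_m>\eta\}$. For $i=1,2$, apply Lemma 4 to $\mathcal M\setminus\mathcal S_{i-1}$, obtain $\mathcal T_i$, and set $\mathcal S_i=\mathcal S_{i-1}\cup\mathcal T_i$. Then $|\mathcal S_2|\le(1+2C_0)k/\eta$. If $\mathcal S_2$ is feasible, output it.

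Otherwise choose a violated constraint $d$. Let $\mathcal E$ be the union of its two exceptional sets, so $w(\mathcal E)\le1/4$. Put

$$\mathbf X=\varepsilon\mathbf I+\mathbf F_d(\mathcal S_1),\qquad \mathbf Y=\sum_{m\notin\mathcal S_1\cup\mathcal E}w_m\mathbf F_{m,d},\qquad\Delta=\gamma_d-\ln\det\mathbf X.$$

The two applications of Lemma 4 give $\mathbf Y\preceq\mathbf X$ and $e^8\mathbf Y\preceq\mathbf F_d(\mathcal T_2)$. Since $\ln(1+e^8x)\ge8x$ on $[0,1]$,

$$\Delta>\ln\det(\mathbf I+e^8\mathbf X^{-1}\mathbf Y)\ge8\operatorname{tr}(\mathbf X^{-1}\mathbf Y).\tag{2}$$

Choose a rational $\Delta'\in[\Delta/2,\Delta]$. Set $b_m=0$ on $\mathcal S_1$ and $b_m=\min\{1,\operatorname{tr}(\mathbf X^{-1}\mathbf F_{m,d})/\Delta'\}$ elsewhere. By (2), $\sum_mw_mb_m\le1/4+1/4$.

Let $\mathcal O$ be an optimal selection. Feasibility of $\mathcal O\cup\mathcal S_1$ and concavity give

$$\Delta\le\sum_{m\in\mathcal O\setminus\mathcal S_1}\operatorname{tr}(\mathbf X^{-1}\mathbf F_{m,d}),$$

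so $\sum_{m\in\mathcal O}b_m\ge1$. End the round by replacing each $v_m$ with $v_m(1+b_m)$. This at least doubles $\prod_{m\in\mathcal O}v_m$ and multiplies $\|\mathbf v\|_1$ by at most $e^{1/(2k)}$.

If $k=K_{\rm opt}$, then $T$ unsuccessful rounds imply $2^T\le(Me^{T/(2k)})^k$, whence $T\le6k\ln M$. Try $k=1,2,\dots$, with $\lfloor6k\ln M\rfloor+1$ rounds each. The algorithm stops at some $k\le K_{\rm opt}$, and $C'=(1+2C_0)/\eta$ suffices. □

### 4.4. Limits of the guarantees

**Proposition 1.** *Unless P = NP, the following hold for polynomial-time algorithms.*

1. *For an absolute constant $c>0$, the bound $K_{\rm opt}+cDN$ cannot be achieved on all instances, even for a fixed $N$ or for $D=1$.*
2. *There is a model under AS1 for which $K=K_{\rm opt}$ cannot be guaranteed. There is a model under AS2 for which no additive constant can be guaranteed.*
3. *If kernels need only be $C^\infty$, there is a model of the form AS1 for which no constant factor can be guaranteed.*

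**Proof.** See Appendix D. □

**Remark 2.** Our algorithms cost more than `Avg.-Trunc.`, and the proof of Lemma 3 gives no numerical value of $L$. On a particular instance, Theorem 1 may give the smaller bound. Running `Avg.-Trunc.` as well and keeping the smallest selection attains all applicable bounds at once.

## 5. Applications: Sensor selection for localization

### 5.1. Terrestrial networks

The range model in [1, Section 5.1] has

$$\mathbf F_m(\boldsymbol\theta)=\frac{(\boldsymbol\theta-\mathbf p_m)(\boldsymbol\theta-\mathbf p_m)^T}{\sigma^2\|\boldsymbol\theta-\mathbf p_m\|^4}.$$

Any layout can be scaled into the unit cube, with the scale absorbed into the gains. Thus AS2 holds with $\mathbf G(\mathbf a,\boldsymbol\theta)=(\boldsymbol\theta-\mathbf a)(\boldsymbol\theta-\mathbf a)^T$ and $\zeta=4$. Theorem 4 gives one absolute constant factor for all planar layouts with no sensor on a grid point, even with unequal noise levels.

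If the candidates and targets lie in two fixed disjoint compact sets, the whole FIM is analytic. Theorem 3 then gives an additive constant depending only on these sets.

### 5.2. Underwater networks

A Gaussian time-of-flight measurement with mean $h$ and variance $v$ has FIM $\nabla h\nabla h^T/v+\nabla v\nabla v^T/(2v^2)$. Thus AS1 holds whenever $h$ and $v>0$ are analytic in the two endpoints. For the linear sound speed profile in [1, Section 5.2], travel time and ray length are analytic while the endpoints are distinct and the speed is positive. Theorem 3 therefore applies to a compact seabed area and a compact target region disjoint from it.

## 6. Conclusions

The best additive error achievable in polynomial time for $\mathbf P_1$ has order $DN$, unless P = NP. For a fixed analytic model on a compact set it falls to a constant. With power-law singularities at the sensors, a constant factor remains achievable. Finding small explicit constants for particular models is open.

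## Appendix A. Proof of Lemma 2

Write $\mathbf X=\mathbf X(\mathbf w)$ and $\mathbf B_m=w_m\mathbf X^{-1/2}\hat{\mathbf F}_m\mathbf X^{-1/2}$, so that $\sum_m\mathbf B_m\preceq\mathbf I$. Let $\tau_{m,d}$ be the trace of block $d$ of $\mathbf B_m$, and let $\tau_m=\operatorname{tr}\mathbf B_m$. Put $\kappa=2P/n<1/40$. Since $\sum_m\tau_m\le P$, the set $\mathcal R$ of fractional indices with $\tau_m\le\kappa$ has size $r\ge n/2$.

Put $c_m=w_m+32\kappa$, and let $j(d)$ attain $\pi_d=\max_{m\in\mathcal R}\tau_{m,d}/c_m$. Blocks with $\pi_d=0$ will not change and are omitted from sums over $d$.

*The direction.* For $\mathbf z$ supported on $\mathcal R$, let $\mathbf Z=\sum_mz_m\mathbf B_m$, with blocks $\mathbf Z_d$. Let $\mathbf Z'=\sum_mw_mz_m\mathbf B_m$ and $\mathbf Y=\sum_{m\in\mathcal M}w_m\mathbf B_m$. Consider the quadratic forms

$$Q_1(\mathbf z)=\sum_d\|\mathbf Z_d\|_F^2/\pi_d,\qquad Q_2(\mathbf z)=\|\mathbf Z\|_F^2+\|\mathbf Z'\|_F^2.$$

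Their $m$th diagonal entries are at most $\sum_d\tau_{m,d}^2/\pi_d\le c_m\tau_m$ and $2\kappa^2$, respectively.

Every PSD form $Q$ on $\mathbb R^r$ satisfies $Q(\mathbf z)\le4\sum_mQ_{mm}z_m^2$ on a subspace of codimension at most $r/4$. Indeed, after its nonzero diagonal entries are scaled to one, at most $r/4$ eigenvalues exceed $4$. Intersect these subspaces for $Q_1$ and $Q_2$, and impose

$$\operatorname{tr}\mathbf Z_d=0,\quad z_{j(d)}=0\quad\forall d,\qquad\sum_mw_mz_m=0,\qquad2\operatorname{tr}\mathbf Z'=\operatorname{tr}(\mathbf Z\mathbf Y).\tag{A.1}$$

There are at most $2D+2\le r/4$ equations, so the remaining dimension is at least $r/4$. The orthogonal projector onto this subspace has a diagonal entry $\lambda\ge1/4$. The corresponding column has squared length $\lambda$ and maximum norm at least $\lambda$. Rescaling it gives $\mathbf z$ with $\|\mathbf z\|_\infty=1$, an entry equal to $-1$, and $\|\mathbf z\|^2\le4$. With $\Sigma=\sum_mw_m\tau_mz_m^2$,

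$$Q_1(\mathbf z)\le4\Sigma+512\kappa^2,\qquad Q_2(\mathbf z)\le32\kappa^2<1/4.\tag{A.2}$$

*The step.* With $\mathbf e_j$ the unit vectors, define

$$\mathbf y=\sum_d\frac{2\|\mathbf Z_d\|_F^2}{\tau_{j(d),d}}\mathbf e_{j(d)},\qquad\mathbf U=\sum_my_m\mathbf B_m,\qquad w'_m=w_m(1+tz_m+t^2y_m).$$

Then $\sum_mc_my_m=2Q_1(\mathbf z)$. Take the first $t>0$ at which an entry in $\mathcal R$ becomes binary. The supports of $\mathbf y$ and $\mathbf z$ are disjoint, so $t\le1$.

*Feasibility.* Fix $d$ and put $\delta=t^2\|\mathbf Z_d\|_F^2\le1/4$. From $\operatorname{tr}\mathbf Z_d=0$ and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\det(\mathbf I+t\mathbf Z_d)\ge e^{-\delta}\ge1-\delta$. Also $t^2\operatorname{tr}\mathbf U_d\ge2\delta$ and $(\mathbf I+t\mathbf Z_d)^{-1}\succeq\frac23\mathbf I$. Using $\det(\mathbf I+\mathbf A)\ge1+\operatorname{tr}\mathbf A$ for PSD $\mathbf A$,

$$\frac{\det\mathbf X_d(\mathbf w')}{\det\mathbf X_d(\mathbf w)}=\det(\mathbf I+t\mathbf Z_d+t^2\mathbf U_d)\ge(1-\delta)\Big(1+\frac{4\delta}3\Big)\ge1.$$

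*The potential.* Let

$$\tilde{\mathbf Y}=\sum_mw_m(1+tz_m)^2\mathbf B_m=\mathbf Y+2t\mathbf Z'+t^2\sum_mw_mz_m^2\mathbf B_m.$$

Since $w_m(1+tz_m)\le1$ and $0\le1+tz_m\le2$, we have $0\preceq\tilde{\mathbf Y}\preceq2\mathbf I$. Now use $(\mathbf I+\mathbf E)^{-1}\succeq\mathbf I-\mathbf E$, the last equation of (A.1), and $\mathbf I-t\mathbf Z\succeq\frac12\mathbf I$:

$$\Phi(\mathbf w')\ge\operatorname{tr}\big((\mathbf I-t\mathbf Z-t^2\mathbf U)\tilde{\mathbf Y}\big)\ge\Phi(\mathbf w)+t^2\big(\Sigma/2-Q_2(\mathbf z)-2\kappa\|\mathbf y\|_1\big).$$

The cost $\mathbf 1^T\mathbf w$ increases by $t^2\sum_mw_my_m$. Hence, by (A.2),

$$\Psi(\mathbf w')-\Psi(\mathbf w)\le t^2\big(2Q_1(\mathbf z)+16Q_2(\mathbf z)-8\Sigma\big)\le1536\kappa^2=6144P^2/n^2.$$

*Precision.* The forms and the equations (A.1) have rational coefficients. The two subspaces can be found by rational diagonalization of $4\operatorname{diag}(Q)-Q$, and $t$ is rational or the square root of a rational. Since $\mathbf X(\mathbf w)\succeq\varepsilon\mathbf I$, the function $\Psi$ has a Lipschitz constant of polynomial bit length. Rounding all entries upward to polynomially many bits after each step therefore adds at most $1$ to $\Psi$ in total. It preserves feasibility and binary entries. □

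## Appendix B. Proof of Lemma 3

Step 1 is the classical Grauert–Hironaka–Galligo division [17]. Step 2 adapts the normalization of analytic families used by Denef and van den Dries [18]. We use Dickson's lemma: there is no infinite sequence in $\mathbb N^p$ with $\alpha_k\notin\bigcup_{i<k}(\alpha_i+\mathbb N^p)$ for all $k$.

Fix rationally independent $\omega_1,\dots,\omega_p>0$, and put $\langle\alpha\rangle=\sum_i\omega_i\alpha_i$. For a complex Banach space $\mathcal X$, let $\mathcal H_\rho(\mathcal X)$ consist of the series $f=\sum_\alpha f_\alpha\xi^\alpha$ with $f_\alpha\in\mathcal X$ and

$$\|f\|_\rho=\sum_\alpha\|f_\alpha\|\rho^{\langle\alpha\rangle}<\infty.$$

The space $\mathcal H_\rho=\mathcal H_\rho(\mathbb C)$ is a Banach algebra. The *initial exponent* of $f\ne0$ is the unique exponent in its support that minimizes $\langle\alpha\rangle$.

**Step 1: division.** Let $\psi_1,\dots,\psi_k$ be nonzero convergent scalar series with initial terms $c_i\xi^{\alpha_i}$. Put $\Lambda=\bigcup_i(\alpha_i+\mathbb N^p)$. By dominated convergence, for all small $\rho$ the tuple $\psi$ lies in the open set

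$$\mathcal V=\{\chi\in\mathcal H_\rho^k:\ \|\chi_i-c_i\xi^{\alpha_i}\|_\rho<\tfrac12|c_i|\rho^{\langle\alpha_i\rangle}\ \ \forall i\}.$$

Assign each exponent in $\Lambda$ to the first $i$ whose orthant contains it. This writes each $f\in\mathcal H_\rho(\mathcal X)$ as $\sum_ic_i\xi^{\alpha_i}P_if+P_0f$, where $P_0f$ has no exponent in $\Lambda$ and $\sum_i|c_i|\rho^{\langle\alpha_i\rangle}\|P_if\|_\rho\le\|f\|_\rho$.

For $\chi\in\mathcal V$, the operator $E=\sum_i(\chi_i-c_i\xi^{\alpha_i})P_i$ has norm at most $1/2$. Hence

$$f=\sum_i\chi_iQ_i^\chi f+R^\chi f,\qquad Q_i^\chi=P_i(I+E)^{-1},\quad R^\chi=P_0(I+E)^{-1}.$$

These operators are uniformly bounded and holomorphic in $\chi\in\mathcal V$, and $R^\chi f$ has no exponent in $\Lambda$.

**Step 2: normalization.** Call $\mathcal K\subset\mathcal H_\rho$ *tame* if it lies in the image of a compact subset of some $\mathbb C^j$ under an $\mathcal H_\rho$-valued map $\Theta$ holomorphic near that subset. Tame sets are relatively compact and remain tame when $\rho$ decreases. Finite unions of tame sets are tame. Write $\mathbb C\mathcal K$ for the scalar multiples of elements of $\mathcal K$.

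*Claim: if $\mathcal K$ is tame, the elements of norm one in $\mathbb C\mathcal K$ form a tame set.*

By compactness it suffices to treat $\Theta(s)$ for $s$ near one point, say $0$. Let $J$ be the ideal of scalar holomorphic germs in $s$ generated by all $\lambda\circ\Theta$ with $\lambda\in\mathcal H_\rho^*$. If $J=0$, then $\Theta$ vanishes near $0$.

Otherwise Dickson's lemma gives $b_1,\dots,b_k\in J$ whose set $\Lambda$ contains the initial exponent of every nonzero member of $J$. Apply Step 1 in the variables $s$, with $\mathcal X=\mathcal H_\rho$, to write $\Theta=\sum_ib_i\Theta_i+R$. Every $\lambda\circ R$ belongs to $J$ and has no exponent in $\Lambda$, so it vanishes. Thus $R=0$.

Since $b_i\in J$, we have $|b_i(s)|\le c\|\Theta(s)\|_\rho$ near $0$ for some $c$. The normalized multiples of $\Theta(s)$ therefore lie in the image of $(\sigma,s)\mapsto\sum_i\sigma_i\Theta_i(s)$ with $|\sigma_i|\le c$. This proves the claim.

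**Step 3: bounded generation.** *Claim: for tame $\mathcal K\subset\mathcal H_\rho$ there is an integer $L_0\ge1/\rho$ with the following property. Every finite $\mathcal G\subset\mathbb C\mathcal K$ has at most $L_0$ members $g_i$ such that each $g\in\mathcal G$ equals $\sum_iu_ig_i$ with $\|u_i\|_{1/L_0}\le L_0$.*

Suppose not, and let $\mathcal G_\nu$ be a counterexample for $L_0=\nu$. We pass to subsequences as needed and suppress the index $\nu$. For $k=0,1,\dots$ we construct members $g_1,\dots,g_k$ of $\mathcal G_\nu$ and remainders $r_k(g)$ for $g\in\mathcal G_\nu$. We also construct a radius $\rho_k$, a tame set $\mathcal K_k\subset\mathcal H_{\rho_k}$ and exponents $\alpha_1,\dots,\alpha_k$, all independent of $\nu$, such that:

- (i) $g-r_k(g)$ is a combination of $g_1,\dots,g_k$ with coefficients bounded in $\mathcal H_{\rho_k}$, uniformly in $g$ and $\nu$;
- (ii) $r_k(g)\in\mathbb C\mathcal K_k$;
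- (iii) $r_k(g)$ has no exponent in $\Lambda_k=\bigcup_{i\le k}(\alpha_i+\mathbb N^p)$.

Start with $r_0(g)=g$. Given stage $k-1$, let $g_k$ maximize $\|r_{k-1}(g)\|_{\rho_{k-1}}$, with maximum $\sigma_k$. For large $\nu$ we have $\sigma_k>0$, since otherwise (i) contradicts the choice of $\mathcal G_\nu$.

By Step 2, $\chi_k=r_{k-1}(g_k)/\sigma_k$ lies in a fixed tame set. Along a subsequence it converges to some $\psi_k$ of norm one. By (iii), the initial exponent $\alpha_k$ of $\psi_k$ is not in $\Lambda_{k-1}$.

Apply Step 1 to $\psi_1,\dots,\psi_k$, with a small radius $\rho_k\le\rho_{k-1}$. For large $\nu$, the tuple $\chi=(\chi_1,\dots,\chi_k)$ lies in a fixed closed ball inside $\mathcal V$. Define

$$r_k(g)=R^\chi r_{k-1}(g)=r_{k-1}(g)-\sum_{i\le k}q_i\chi_i,\qquad q_i=Q_i^\chi r_{k-1}(g).$$

Property (iii) is immediate. For (ii), note that $R^\chi f$ is linear in $f$ and holomorphic in $(\chi,f)$. Compose it with the parametrizations of the $\chi_i$ and of $\mathcal K_{k-1}$. The parameters for which $\chi$ lies in the closed ball form a compact set, whose image we take as $\mathcal K_k$.

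For (i), the norms of $q_i$ and $r_k(g)$ are $O(\sigma_k)$, uniformly in $g$ and $\nu$. The same estimate at the earlier stages gives $\sigma_k=O(\sigma_i)$ for $i\le k$. Thus $q_i\chi_i=(q_i/\sigma_i)\,r_{i-1}(g_i)$ is a bounded multiple of $r_{i-1}(g_i)$. The latter is a bounded combination of $g_1,\dots,g_i$, which proves (i).

The infinite sequence $\alpha_1,\alpha_2,\dots$ contradicts Dickson's lemma, and the claim follows.

**Step 4: application to the kernel.** Put $\phi(\mathbf a,\xi)=\mathbf x^T\mathbf G(\mathbf a,\boldsymbol\theta)\mathbf x$, where $\xi=(\boldsymbol\theta,\mathbf x)$ ranges over the compact set $\Xi=\mathcal U_0\times\{\|\mathbf x\|=1\}\subset\mathbb R^{2N}$. At each point of $\Xi$, the Taylor series of the functions $\phi(\mathbf a,\cdot)$, $\mathbf a\in\mathcal A$, form a tame set, by holomorphic extension and Cauchy's estimates.

Step 3 supplies an integer $L_0$, and hence a polydisc with radii $L_0^{-\omega_i}$, at each point. Cover $\Xi$ by finitely many of the concentric polydiscs with half these radii, say $J_0$ of them. Let $L_1$ be the largest associated $L_0$, and put $L=2J_0L_1$.

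On each polydisc, apply Step 3 to the functions $\phi_m=\mu_m\phi(\mathbf a_m,\cdot)$, $m\in\mathcal R$. Let $\mathcal B$ collect all selected indices, so $|\mathcal B|\le J_0L_1$. On each half-size polydisc, $\phi_m=\sum_lu_{m,l}\phi_l$ with $|u_{m,l}|\le L_1$. Since $\phi_l\ge0$ on $\Xi$, this proves (a).

For (b), require all Taylor coefficients of degree below $\ell$ of $\sum_mz_mu_{m,l}$ to vanish, for every polydisc and each of its selected indices $l$. These are at most $L\ell^{2N}$ real linear equations, so there is a solution with $\|\mathbf z\|_\infty=1$. On the half-size polydisc, the remaining terms of each $u_{m,l}$ sum to at most $L_12^{-\ell}$ in modulus. Hence $|\sum_mz_m\phi_m|\le L_1|\mathcal R|2^{-\ell}\sum_{l\in\mathcal B}\phi_l$ on $\Xi$. □

## Appendix C. Proof of Lemma 4

If $w(\mathcal R)\le\eta$, take $\mathcal T=\emptyset$ and $\mathcal E_d=\mathcal R$. Otherwise place weight $w_m$ at $\mathbf p_m$ for each $m\in\mathcal R$.

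*Smoothed distances.* Let $r_0=\min_{m,d}\|\boldsymbol\theta_d-\mathbf p_m\|>0$. Let $r(\mathbf x)$ be the least radius $r\ge r_0$ for which the closed ball about $\mathbf x$ has weight above $\eta$. This function is 1-Lipschitz. Put $r_m=r(\mathbf p_m)$ and $s_m(\boldsymbol\theta)=\|\boldsymbol\theta-\mathbf p_m\|+r_m$.

Call $m$ *near* a grid point $\boldsymbol\theta$ if $\|\boldsymbol\theta-\mathbf p_m\|<r(\boldsymbol\theta)$. The near sensors have total weight at most $\eta$. For every other sensor, the Lipschitz property gives

$$s_m(\boldsymbol\theta)\le3\|\boldsymbol\theta-\mathbf p_m\|.\tag{C.1}$$

*Centers.* As in [19], scan the sensors by increasing $r_m$. Keep $\mathbf p_m$ as a center if its closed ball of radius $r_m$ misses the balls already kept. There are $n\le w(\mathcal R)/\eta$ centers, and each $m$ has a center $\mathbf c_m$ with $\|\mathbf p_m-\mathbf c_m\|\le2r_m$.

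For fixed $N$, the well-separated pair decomposition [20] gives, in polynomial time, a list of $O(n)$ ordered pairs of centers with the following property. For any distinct centers $\mathbf c,\mathbf c'$, some listed pair $(\mathbf u,\mathbf u')$ satisfies $\|\mathbf c-\mathbf u\|,\|\mathbf c'-\mathbf u'\|\le\|\mathbf u-\mathbf u'\|/4$.

*Classes.* We partition $\mathcal R$ into classes of two types, each with an anchor $\mathbf u$.

1. Suppose some center $\mathbf c'$ satisfies $r_m/4\le\|\mathbf c_m-\mathbf c'\|\le4r_m$. Assign $m$ to a listed pair $(\mathbf u,\mathbf u')$ representing $(\mathbf c_m,\mathbf c')$. Then $r_m/6\le\|\mathbf u-\mathbf u'\|\le8r_m$, so the radii in one class differ by a factor of at most $48$.
2. Otherwise assign $m$ to the set $\Gamma$ of centers at distance below $r_m/4$ from $\mathbf c_m$, and fix an anchor $\mathbf u\in\Gamma$. This set has diameter below $r_m/2$ and lies at distance above $3r_m$ from all other centers.

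Any two sets $\Gamma,\Gamma'$ of the second type are nested or disjoint. Otherwise, points $\mathbf x\in\Gamma\cap\Gamma'$, $\mathbf y\in\Gamma\setminus\Gamma'$ and $\mathbf y'\in\Gamma'\setminus\Gamma$ would satisfy $\|\mathbf x-\mathbf y\|<\|\mathbf x-\mathbf y'\|<\|\mathbf x-\mathbf y\|$. Hence there are at most $2n$ such sets, and $O(n)$ classes in total. In both types $\|\mathbf p_m-\mathbf u\|\le4r_m$, so

$$\tfrac14\max\{\|\boldsymbol\theta-\mathbf u\|,r_m\}\le s_m(\boldsymbol\theta)\le6\max\{\|\boldsymbol\theta-\mathbf u\|,r_m\}.\tag{C.2}$$

*Blocks.* Sort each class by $r_m$. Cut it into consecutive blocks of weight at most $2\eta$, all but the last having weight at least $\eta$. There are $O(w(\mathcal R)/\eta)$ blocks. Say that $\boldsymbol\theta$ *splits* a block of the second type if the block contains $m,m'$ with $r_{m'}<s<r_m$, where $s=\|\boldsymbol\theta-\mathbf u\|$.

We show that a grid point splits at most one block. Within one class, this follows from the sorting. If a block of class $\Gamma$ is split, then $\Gamma$ has diameter below $s/2$ and lies at distance above $3s$ from the other centers. The distances from $\boldsymbol\theta$ to its members lie in $(s/2,3s/2)$, and those to other centers exceed $2s$. So $\Gamma$ contains the centers nearest to $\boldsymbol\theta$.

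Two distinct such classes would therefore be nested, say $\Gamma\subsetneq\Gamma'$, with anchor distances $s,s'$. Then $s'/2>\operatorname{diam}\Gamma'>3s$, whereas $\mathbf u\in\Gamma'$ gives $s>s'/2$. This is a contradiction.

*Selection.* Let $\mathcal E_d$ consist of the sensors near $\boldsymbol\theta_d$ and the block it splits, if any. Then $w(\mathcal E_d)\le3\eta$.

Apply Lemma 3(a) to each block twice, with gains $\mu_m$ and with gains $\mu_mr_m^{-\zeta}$. Let $\mathcal B$ be the union of the two resulting subsets, so $|\mathcal B|\le2L$. Consider a block not split by $\boldsymbol\theta_d$. By (C.2), up to absolute constant factors, either $s_m(\boldsymbol\theta_d)$ is the same throughout the block, or it equals $r_m$ throughout the block. With (C.1), every $m\notin\mathcal E_d$ in the block satisfies

$$\mathbf F_{m,d}\preceq3^\zeta\frac{\mu_m\mathbf G(\mathbf a_m,\boldsymbol\theta_d)}{s_m(\boldsymbol\theta_d)^\zeta}\preceq C_1\sum_{l\in\mathcal B}\frac{\mu_l\mathbf G(\mathbf a_l,\boldsymbol\theta_d)}{s_l(\boldsymbol\theta_d)^\zeta}\preceq C_1\mathbf F_d(\mathcal B),$$

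where the integer $C_1$ depends only on $L$ and $\zeta$.

A subset with $\mathbf F_{m,d}\preceq C_1\mathbf F_d(\mathcal B)$ for all such $m$ and $d$ can be found in polynomial time by trying all subsets of the block of size at most $2L$. Let $\mathcal T$ be the union of these subsets over the blocks. The blocks are disjoint and have weight at most $2\eta$, so multiplying by $w_m$ and summing proves the lemma. □

## Appendix D. Proof of Proposition 1

1\. Minimum vertex cover in cubic graphs is NP-hard to approximate within some factor $1+c_0>1$ [21]. Take the vertices as sensors. For any $N\le|E|$, arrange the edges in $D=\lceil|E|/N\rceil$ groups of size $N$, repeating edges if necessary. Let $\mathbf F_{m,d}$ be the diagonal incidence matrix of vertex $m$ in group $d$. With $\varepsilon=(M+1)^{-N}$ and $\gamma_d=0$, the feasible selections are exactly the vertex covers. Since $DN\le2|E|\le6K_{\rm opt}$, we may take $c=c_0/6$.

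2\. Given rationals $x_1,\dots,x_M\in[-1,1]$ with zero sum, it is NP-complete to decide whether exactly half of them sum to zero. This is the equal-cardinality partition problem [22]. Use (1) with grid $\{0,1\}$, unit gains, $\mathbf a_m=(2+x_m,2-x_m)$ and $e^{\gamma_d}=\varepsilon+M$. Feasibility means $2|\mathcal S|\pm\sum_{m\in\mathcal S}x_m\ge M$. So $K_{\rm opt}=M/2$ exactly when the answer is yes.

The same matrices arise under AS2 from $G=1$, $\zeta=1$, $p_m=(2-x_m)/4$ and $\mu_m=(4-x_m^2)/4$. Let $Q$ be a common denominator of the $x_m$, and let $C$ be a positive integer. Place $C+1$ translated copies so far apart that each grid point receives less than $1/Q$ from all other copies together. Feasibility is then decided separately in each copy, so an additive error of $C$ would solve some copy optimally. Rescaling positions and gains puts the instance in $[0,1]$.

3\. Let $b$ be a smooth function with $b(0)=1$ and support in $(-1/2,1/2)$. Encode each set cover incidence matrix $(e_{md})$ by a distinct integer $k\ge M+D$ of polynomial bit length $l$. Put $x_i=1/k-i/(4k^3)$. Let $g(a,\theta)$ be the sum, over all instances, of

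$$2^{-l^2}\sum_{m,d}e_{md}\,b\big(4k^3(a-x_m)\big)\,b\big(4k^3(\theta-x_d)\big).$$

The supports are disjoint and $2^{-l^2}$ decays faster than every power of $k$, so $g$ is smooth. Take the single kernel $G=g^2$ on $[0,1]^2$. With unit gains, sensors $x_m$, grid points $x_d$ and $e^{\gamma_d}=\varepsilon+2^{-2l^2}$, problem $\mathbf P_1$ is the encoded set cover instance. Approximating set cover within any constant is NP-hard [6]. □
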